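# Community Recovery in the Geometric Block Model: Claws, Twins and the Critical Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-dimensional geometric block model, $n$ vertices in two equal communities receive hidden uniform locations on a circle. Two vertices are adjacent when their distance is at most $r_s$ (same community) or $r_d$ (different communities). Galhotra, Mazumdar, Pal and Saha located the threshold for exact recovery up to a constant factor when both radii have order $\log n/n$.

We locate it up to an additive $O(1/n)$, for degrees ranging from logarithmic to linear. If $r_s/2\le r_d<r_s\le 10^{-3}$, exact recovery is possible if and only if
$$2n(r_s-r_d)-\log n-\log\log n\to\infty .$$
The same criterion holds for any ratio $r_d/r_s$ bounded away from zero, provided $nr_s-\log n-\log\log n\to\infty$. The term $\log\log n$ is the price of hiding the locations.

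Our algorithm looks only at induced claws and four-cycles, needs no parameters, and never returns a wrong partition. For $r_d\ge r_s/2$, its failure probability near the threshold is optimal up to a constant factor.

## 1 Introduction

Random graphs with planted communities let us ask precisely when a clustering can be read off from a network. For the stochastic block model with two equal communities, the answer is known. Abbe, Bandeira and Hall (2016) found the threshold at logarithmic degree, and Mossel, Neeman and Sly (2015) gave a necessary and sufficient condition for general sequences of edge probabilities.

Edges in that model are conditionally independent, so it misses the tendency of friends to share friends. Galhotra, Mazumdar, Pal and Saha (2018, 2023) proposed the *geometric block model* (GBM) to capture this tendency. Their main theorem concerns the circle with $r_s=a\log n/n$ and $r_d=b\log n/n$. It states that recovery is impossible if $a<1$ or $a-b<1/2$, and that triangle counting succeeds under an explicit condition that includes $a\ge2b$. For $b=1$, the two bounds on $a$ are $1.5$ and $8.96$.

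Chien, Tulino and Llorca (2020) gave another guarantee for $a\ge 2b$. The best sufficient condition we know of in the literature is due to Yu and Su (2026). For large $b$ it reads $a>b+\frac{2+2\sqrt2}{3}\sqrt b+O(b^{1/4})$. For radii that do not depend on $n$, Avrachenkov, Bobu and Dreveton (2021) analyzed a spectral method.

Sharp first-order thresholds are known for related models in which the locations are observed (Gaudio, Niu and Wei, 2024; Avrachenkov, Kumar and Leskelä, 2024; Gaudio and Jin, 2025).

This leaves two questions. Is there a necessary and sufficient condition for the GBM that covers general sequences of radii? And does hiding the locations make recovery harder? We answer both affirmatively over a wide range of parameters.

## 2 Description of Our Results

Section 2.1 states the results, and Section 2.2 explains the algorithm. Logarithms are natural.

### 2.1 Geometric Block Model

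**Definition 1 (${\rm GBM}_1(r_s,r_d)$).** Split $n$ vertices uniformly at random into $V_1\sqcup V_2$ with $|V_1|=|V_2|=n/2$. Place them independently and uniformly on a circle of circumference $1$. Join two vertices of the same community if their distance is at most $r_s$, and two of different communities if it is at most $r_d$. An estimator sees only the resulting graph $G$. It achieves *exact recovery* if it returns $\{V_1,V_2\}$ with probability $1-o(1)$.

Throughout, we fix $\varepsilon\in(0,1/2]$ and assume
$$\varepsilon r_s\le r_d<r_s\le10^{-3}.$$
The radii may otherwise depend on $n$ arbitrarily. Put
$$A=nr_s,\qquad B=nr_d,\qquad D=A-B,\qquad \Lambda=\min\{A,2D\}.$$
Note that $D<\Lambda\le 2D$.

**Theorem 2 (Recovery algorithm).** Algorithm 1 takes only $G$ as input and runs in time $O(n\Delta^3\log n)$, where $\Delta\ge1$ bounds the degrees. It either returns the true partition or reports failure. It reports failure with probability at most $C_\varepsilon\, n(\Lambda+1)e^{-\Lambda}$ if $\Lambda\le\sqrt n$, and with probability $o(1)$ if $\Lambda>\sqrt n$.

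**Theorem 3 (Impossibility).** There is an absolute constant $c>0$ such that the following hold for every estimator.

1. If $D\le\sqrt n$ and $n$ is large, its error probability is at least $c\min\{1,n(D+1)e^{-2D}\}$. If $n(D+1)e^{-2D}\to\infty$, its error probability is $1-o(1)$.
2. If $A\le\log n-\log\log n$, its error probability is $1-o(1)$.

We have $n(x+1)e^{-x}\to0$ exactly when $x-\log n-\log\log n\to\infty$. Also, $\Lambda=2D$ when $r_d\ge r_s/2$. The two theorems therefore give our main conclusion.

**Corollary 4 (The threshold).** Suppose that $r_d\ge r_s/2$, or that $nr_s-\log n-\log\log n\to\infty$. Then exact recovery is possible if and only if
$$2n(r_s-r_d)-\log n-\log\log n\to\infty,$$
and in that case Algorithm 1 achieves it. If $r_d\ge r_s/2$ and $2D\le\sqrt n$, its failure probability is within a constant factor of the smallest error probability of any estimator.

For fixed $a>b>0$, recovery is thus efficient when $a>\max\{1,b+\frac12\}$. It is impossible when $a<1$ or $a\le b+\frac12$, which includes the critical line $a=b+\frac12$.

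The corollary also covers dense graphs with nearly equal radii. For example, it gives recovery for $r_s=10^{-3}$ and $r_d=r_s-\log n/n$. There the labels shift a common-neighbor count by $O(\log n)$, while the count fluctuates on the scale $\sqrt n$.

With the locations in hand, the correction term disappears.

**Theorem 5 (Known vertex locations).** Suppose $A\ge(1+\varepsilon)\log n$ and $2D=\log n+\omega$, where $\omega\to\infty$ and $\omega=o(\log n)$. Then exact recovery is possible from $G$ together with the locations.

At $\omega=\frac12\log\log n$, the best success probability therefore tends to $1$ with the locations and to $0$ without them.

One strip of parameters remains undecided: $r_d<r_s/2$ with $\log n-\log\log n<nr_s\le\log n+\log\log n+O(1)$. We do not treat higher dimensions, and we have not optimized the constant $10^{-3}$.

### 2.2 Clustering Algorithm

A *claw* is an induced $K_{1,3}$. A unit interval graph has no claw and no induced four-cycle (Roberts, 1969), so in the GBM these subgraphs must mix the two communities. They do so in a rigid way:

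- Each diagonal of an induced four-cycle joins different communities.
- Exactly one leaf of a claw lies outside the community of the center.

The first fact is equivalent to Proposition 4(i) of Yu and Su (2026), who combine it with common-neighbor counts. We use no counts. We add the second fact and propagate the consequences of both.

The obstruction to recovery is a pair of *twins* in different communities, meaning two vertices with the same neighbors apart from each other. Twins in ordinary random geometric graphs were studied by Dettmann and Knight (2017) and by Haber, Mirabi and Shelah (2026). In the GBM, the expected number of twin pairs across the communities has order $nDe^{-2D}$. The factor $D$ counts the possible offsets between the two hidden locations, and it produces the term $\log\log n$.

Section 3 proves Theorem 3. Section 4 presents the algorithm and reduces Theorem 2 to a deterministic lemma, which is proved in Appendix A. Appendix B proves Theorem 5.

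## 3 Necessary Conditions for Recovery: Proof of Theorem 3

From now on the circle has circumference $n$, so the radii are $A$ and $B$. We identify vertices with their positions. Since $(1-|S|/n)^{n/2-1}\le e^{1-|S|/2}$, any fixed sets $S_1,S_2$ satisfy
$$\Pr(V_1\cap S_1=V_2\cap S_2=\emptyset)\le e^2\,e^{-(|S_1|+|S_2|)/2}.\tag{1}$$
This remains true if one vertex of each community is fixed and ignored.

**Proof of part 1.** Given $G$, the law of the partition is invariant under the automorphisms of $G$. Exchanging two twins is an automorphism. Suppose there are $k<n/2$ disjoint twin pairs, each meeting both communities. Then the orbit of the true partition has at least $2^k$ equally likely elements. Conditionally on this event, any estimator is correct with probability at most $2^{-k}$. It remains to find such pairs.

For integers $0\le x,x'\le D/4$, let
$$S_1=[x-A,\,x'-B+1]\cup[x'+B,\,x+A+1],$$
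$$S_2=[x'-A,\,x-B+1]\cup[x+B,\,x'+A+1].$$
Each set has measure $2D+O(1)$, and each of the four intervals has length at least $3D/4$. Let $H(x,x')$ be the event that

- $S_1\cup[x,x+1)$ contains exactly one vertex $u\in V_1$, and $u\in[x,x+1)$;
- $S_2\cup[x',x'+1)$ contains exactly one vertex $z\in V_2$, and $z\in[x',x'+1)$.

Any other vertex of $V_i$ adjacent to exactly one of $u,z$ would lie in $S_i$. So $u$ and $z$ are twins on this event. If $m_1,m_2$ are the measures of the two sets in the definition of the event, then
$$\Pr(H(x,x'))=\tfrac14\prod_{i=1,2}(1-m_i/n)^{n/2-1}=\Theta(e^{-2D}),\tag{2}$$
because $D\le\sqrt n$.

The set $S_1$ of another pair $(y,y')$ extends beyond that of $(x,x')$ by an interval of length $|x-y|$. Likewise its set $S_2$ extends by $|x'-y'|$. Hence (1) gives
$$\Pr\big(H(x,x')\cap H(y,y')\big)=O\big(e^{-2D-(|x-y|+|x'-y'|)/2}\big).$$
The number $Y_0$ of events $H(x,x')$ that occur thus satisfies $\mathbb EY_0=\Theta((D+1)^2e^{-2D})$ and $\mathbb EY_0^2=O(\mathbb EY_0)$.

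These events depend only on the region $\{-B,0,B\}+[-L,L]$, where $L=2D+2$. Among its translates by multiples of $3L$, each meets only boundedly many others. So $\Omega(n/L)$ of the translates are pairwise disjoint. Let $Y$ be the sum of the corresponding copies of $Y_0$.

For events $H,H'$ in different translates, the computation in (2) gives $\Pr(H\cap H')\le(1+O(L/n))\Pr(H)\Pr(H')$. Therefore
$$\mathbb EY=\Omega\big(n(D+1)e^{-2D}\big),\qquad \mathbb EY^2\le O(\mathbb EY)+(1+o(1))(\mathbb EY)^2 .$$
The inequality $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ proves the first assertion.

If $\mathbb EY\to\infty$, fix $k$ and split the translates into $k$ nearly equal groups. With probability $1-o(1)$, each group supplies a twin pair. Since $k$ is arbitrary, the second assertion follows. ∎

**Proof of part 2.** Let $K$ count the spacings between consecutive vertices that exceed $A$. Then $\mathbb EK=n(1-A/n)^{n-1}\ge(1-o(1))\log n$. Two given spacings both exceed $A$ with probability $(1-2A/n)^{n-1}\le(1-A/n)^{2(n-1)}$, so $\operatorname{Var}K\le\mathbb EK$. Thus $K\ge0.9\log n$ with probability $1-o(1)$.

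Suppose first that the labels are independent fair coins. Flipping all labels between two successive long spacings leaves $G$ unchanged. Given the positions, an estimator is then correct with probability at most $2^{1-K}$.

Our model arises by conditioning the labels on an event of probability $\Theta(n^{-1/2})$. Its success probability is therefore at most $o(1)+O(\sqrt n\,2^{-0.9\log n})=o(1)$. ∎

## 4 A Recovery Algorithm for ${\rm GBM}_1$: Proof of Theorem 2

### 4.1 Claws and four-cycles

Let $\sigma_v=1$ on $V_1$ and $\sigma_v=-1$ on $V_2$. The letters $i,j$ always denote different communities.

**Lemma 6.** Each diagonal of an induced four-cycle joins different communities. In a claw, the leaf lying between the other two is in one community, and the remaining three vertices are in the other.

*Proof.* The radius for a pair $x,y$ is $t_{xy}=(A+B+\sigma_x\sigma_yD)/2$. Since $4A<n$, either subgraph can be unrolled onto the line.

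For a four-cycle with diagonals $u\le y$ and $z\le w$,
$$t_{uy}+t_{zw}<(y-u)+(w-z)=(y-z)+(w-u)\le t_{zy}+t_{uw}.$$
This says $(\sigma_u-\sigma_z)(\sigma_w-\sigma_y)>0$, so $\sigma_u=\sigma_w=-\sigma_z=-\sigma_y$.

For a claw with center $p$ and leaves $v\le q\le w$,
$$t_{qv}+t_{qw}<w-v\le t_{pv}+t_{pw}.$$
This says $(\sigma_p-\sigma_q)(\sigma_v+\sigma_w)>0$, so $\sigma_v=\sigma_w=\sigma_p=-\sigma_q$. ∎

We call $q$ the *odd leaf* and $v,w$ the *outer leaves*. Conversely, $v,p,w\in V_i$ and $q\in V_j$ form such a claw whenever
$$|p-v|\le A,\quad|w-p|\le A,\quad|p-q|\le B,\quad q-v>B,\quad w-q>B,\quad w-v>A.\tag{3}$$

The algorithm maintains a partition of the vertices into *classes*, each carrying signs defined up to a global flip. To *join* vertices with prescribed relative signs is to merge their classes, flipping signs as needed.

> **Algorithm 1: Cluster recovery from claws and four-cycles**
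>
> 1. Start with singleton classes.
> 2. For each diagonal of each induced four-cycle, join its ends with opposite signs.
> 3. While some claw not contained in a class satisfies (a) or (b), join its four vertices, giving the odd leaf the sign opposite to the other three.
>    - (a) The center and a leaf are in one class with opposite signs. That leaf is odd.
>    - (b) Two leaves are in one class with equal signs. The third leaf is odd.
> 4. If one class remains, return the partition given by its signs. Otherwise report failure.

By Lemma 6 and induction, all relative signs are correct.

There are $O(n\Delta^3)$ claws and four-cycles. At each merge, we relabel the smaller class and re-examine only the claws that meet it. A vertex is in the smaller class at most $\log_2n$ times, which gives the stated running time.

The final classes have two closure properties.

- **(R1)** A class containing the center and odd leaf of a claw contains the claw.
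- **(R2)** A class containing both outer leaves of a claw contains the claw.

### 4.2 Analysis of Algorithm 1

Put $\tau=\min\{B,\Lambda\}/10$ and $m=B+D/2$. Call an arc *full* if each of its subarcs of length $\tau$ meets both communities.

**Lemma 7.** Suppose $|I|\ge2\tau$ and the arcs $I$ and $I+m$ are full. Then, for each $i$, the set $(V_i\cap I)\cup(V_j\cap(I+m))$ lies in one class.

*Proof.* Let $I'\subseteq I$ have length $2\tau$. Distances within $I'$, or within $I'+m$, are at most $B$. Distances between these two arcs lie in $(B,A]$, since $2\tau<D/2$. So any choice of one vertex of each community from each arc is an induced four-cycle. Step 2 then gives the claim for $I'$. Now cover $I$ by such arcs with successive overlaps of length at least $\tau$. ∎

Near the threshold the circle is not full, and we have to describe which vacancies can occur.

Consider $v\in V_i$, placed at $0$. Let $p_+$ and $p_-$ be the rightmost and leftmost vertices of $V_i$ in $[-A,A]$, possibly equal to $v$. Let $q_+$ be the first vertex of $V_j$ to the right of $B$, and $q_-$ the first to the left of $-B$. Write
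$$p_+=A-E_1,\qquad p_-=-A+E_2,\qquad q_+=B+E_3,\qquad q_-=-B-E_4 .$$
We call $v$ *stranded* if all of the following hold:

- Every $E_k$ is at most $2\Lambda$, and each of $E_1+E_3$, $E_2+E_4$, $E_1+E_2$, $E_3+E_4$ is at least $\Lambda-B$.
- No claw with outer leaf $v$ has $(p_+,q_+)$ or $(p_-,q_-)$ as its center and odd leaf.
- No claw has center $v$ and outer leaves $p_\pm$, and no claw has odd leaf $v$ and outer leaves $q_\pm$.

Divide the circle into equal cells of length between $\Lambda^{3/4}$ and $2\Lambda^{3/4}$, and let
$$W(x)=\bigcup_{|k|\le100}\big[x+kB-\Lambda^{5/4},\ x+kB+\Lambda^{5/4}\big].$$
A *gap* of $V_i$ is an arc between consecutive vertices of $V_i$. We use three conditions.

- **(G1)** For every integer $x$, consider the cells meeting $W(x)$. The total length of those missing $V_1$, plus the total length of those missing $V_2$, is at most $2\Lambda+\Lambda^{3/4}$.
- **(G2)** There is no pair of gaps, one of $V_1$ and one of $V_2$, that are both longer than $A$ and have left ends within $10\Lambda$ of each other.
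- **(G3)** No vertex is stranded.

**Lemma 8.** If $1\le\Lambda\le\sqrt n$, then (G1)–(G3) hold except with probability $O(n\Lambda e^{-\Lambda})$.

**Lemma 9.** There is $\Lambda_0=\Lambda_0(\varepsilon)\ge 1$ such that, if $\Lambda_0\le\Lambda\le\sqrt n$ and (G1)–(G3) hold, then Algorithm 1 ends with one class.

**Proof of Theorem 2.** For $\Lambda_0\le\Lambda\le\sqrt n$, combine the two lemmas. For $\Lambda<\Lambda_0$, the bound is trivial once $C_\varepsilon\ge e^{\Lambda_0}$. For $\Lambda>\sqrt n$, we have $\tau\ge\varepsilon\sqrt n/10$, so the whole circle is full with probability $1-o(1)$. Lemma 7 then gives a single class. ∎

**Proof of Lemma 8.** The set $W(x)$ meets $O(\sqrt\Lambda)$ cells. By (1), condition (G1) fails with probability at most
$$n\,2^{O(\sqrt\Lambda)}e^{-\Lambda-\Lambda^{3/4}/2}=O(ne^{-\Lambda}).$$
A union bound over the two left ends shows that (G2) fails with probability $O(n^2\cdot(\Lambda/n)\cdot e^{-A})=O(n\Lambda e^{-\Lambda})$.

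For (G3), define $J(e,e')=(e-D,\,D-e')\cap(-B,B)$. For $e,e'\ge0$ with $e+e'<\Lambda$,
$$|J(e,e')|=\min\{2D-e-e',\,A-e,\,A-e',\,2B\}\ge\min\{\Lambda-e-e',\,2B\}.\tag{4}$$
Let $v\in V_i$ be stranded. By the definition of the $E_k$, the community $V_i$ misses $(A-E_1,A)$ and $(-A,-A+E_2)$, while $V_j$ misses $(B,B+E_3)$ and $(-B-E_4,-B)$. The missing claws force further vacancies.

- Suppose $E_1+E_3<\Lambda$. Then $p_+\ne v$ and $q_+-p_+=E_1+E_3-D\in(-B,B)$. By (3), a vertex of $V_i$ in $(2A-\Lambda+E_3,\,2A-E_1)$ would complete a claw with $v,p_+,q_+$. So $V_i$ misses this interval. It has length $\Lambda-E_1-E_3$ and lies in $(A,2A)$.
- If $E_2+E_4<\Lambda$, the mirror statement holds in $(-2A,-A)$.
- If $E_1+E_2<\Lambda$, then $p_\pm\neq v$ and $p_+-p_->A$. So $V_j$ misses $J(E_2,E_1)$.
- If $E_3+E_4<\Lambda$, then $V_j$ misses $J(E_3,E_4)$, because $q_+-q_-\ge B+\Lambda>A$.

All four sums are at least $\Lambda-B$. By (4), the last two intervals therefore have lengths at least $\Lambda-E_1-E_2$ and $\Lambda-E_3-E_4$. Keep only the longer of them. The vacant intervals of each community are then disjoint.

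Fix the integer parts $k_l=\lfloor E_l\rfloor$, and set
$$\alpha=k_1+k_3-\Lambda,\qquad\beta=k_2+k_4-\Lambda,\qquad\gamma=k_1+k_2-\Lambda.$$
Shortening each interval by $O(1)$ makes it depend only on $(k_1,\dots,k_4)$. The total vacant length is then at least $2\Lambda+\varphi-O(1)$, where
$$\varphi(\alpha,\beta,\gamma)=\max\{\alpha,0\}+\max\{\beta,0\}+\max\{0,\,-\gamma,\,\gamma-\alpha-\beta\}.$$
The function $\varphi$ is continuous, nonnegative and positively homogeneous. It vanishes only at the origin, since $\varphi=0$ forces $\alpha,\beta\le0$ and $0\le\gamma\le\alpha+\beta$. Hence $\varphi\ge c(|\alpha|+|\beta|+|\gamma|)$ for some $c>0$.

The triple $(\alpha,\beta,\gamma)$ ranges over a translate of $\mathbb Z^3$. Together with $k_1\le2\Lambda$, it determines every $k_l$. By (1),
$$\Pr(v\text{ is stranded})\le O(\Lambda)\,e^{-\Lambda}\sum_{\alpha,\beta,\gamma}e^{-\varphi/2}=O(\Lambda e^{-\Lambda}).$$
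Summing over $v$ finishes the proof. ∎

## Appendix A. Analysis of Algorithm 1: Proof of Lemma 9

We take a limit of counterexamples, in which (G1) becomes an exact bound on the total vacant length. We then show that the only ways to fail within this bound violate (G2) or (G3).

### A.1 The limiting configuration

Suppose there are counterexamples with $\Lambda\to\infty$. We pass to subsequences freely, and statements about vertices refer to all sufficiently late terms.

Each counterexample has two consecutive vertices in different classes. By (G1), they are within $2\Lambda$ of each other. Put one of them at the origin and divide all lengths by $\Lambda$. We may assume that $A,B,D$ converge, and we keep these letters for the limits, allowing $A=B=\infty$. Then
$$\min\{A,2D\}=1,\qquad \tfrac12\le D<1,\qquad B\ge\varepsilon .$$

If $B<\infty$, let $\Omega=\mathbb R$. If $B=\infty$, let $\Omega=\{-100,\dots,100\}\times\mathbb R$, where $(k,s)$ represents the position $kB+s$. These *columns* represent separate parts of the circle because $r_s\le10^{-3}$. We order $\Omega$ lexicographically and identify column $0$ with $\mathbb R$. Adding $B$ moves to the next column, and $A=B+D$. With these conventions, (3) makes sense in both cases.

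Sets converge to a closed set $F$, in the sense of Kuratowski, if every point of $F$ is a limit of points of the sets and every subsequential limit lies in $F$. Every sequence of subsets of $\Omega$ has a convergent subsequence.

Let $P_i$ be the limit of $V_i$, and let $Z_i=\Omega\setminus P_i$. Since $Z_i$ is open, it is empty on any open interval on which it is null. The *mass* of a region $X$ is $|Z_1\cap X|+|Z_2\cap X|$. Every compact subset of $Z_i$ is eventually covered by cells missing $V_i$. So (G1) implies that
$$\text{the total mass is at most }2.\tag{5}$$

We next choose reference classes $T$ and $T'$. By (5), the sets $Z_1,Z_2$ have only finitely many components of length at least $\tau/2$. Every compact interval avoiding these components is eventually full.

*Case $B<\infty$.* Choose $R$ so that these components lie in $[-R,R]$. Apply Lemma 7 with $I$ long enough to overlap $I+m$ in length at least $\tau$. It shows that each long compact interval to the left of $-R$ eventually lies in one class. Let $T$ be this class. Define $T'$ in the same way to the right of $R$.

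*Case $B=\infty$.* Now $\tau=1/10$, so at most $40$ columns contain such a component. Choose two consecutive columns without one among the positive columns, and two among the negative columns. Discard the columns beyond these pairs.

At large heights $s$, Lemma 7 places the vertices of $V_i$ in column $k$ in a class depending only on the parity of $k+i$. Take $v,w\in V_1$ near $(0,s)$ and $(2,s+D)$, and take $p\in V_1$, $q\in V_2$ near $(1,s+D/2)$. These form a claw, and (R2) shows that the two parity classes coincide. Call this class $T$, and put $T'=T$.

By Lemma 7, $T$ eventually contains every bounded part of the four chosen columns. Through them, it also contains the vertices at large negative heights.

In both cases, let $N_i$ and $N_i'$ be the limits of $V_i\setminus T$ and $V_i\setminus T'$. Put $N=N_1\cup N_2$ and $N'=N_1'\cup N_2'$. If $B<\infty$, then $N$ is bounded below and $N'$ is bounded above. If $B=\infty$, then $N=N'$ is bounded and avoids the two outermost columns on each side. We may assume that $T=T'$ holds for all terms or for none.

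In a region where $N$ is null, almost every point of $P_i$ lies outside $N_i$. Vertices of $V_i$ converging to such a point lie in $T$. We call such points *typical*, and use the same word for $N'$ and $T'$.

If four limit points satisfy (3) strictly, then vertices converging to them form a claw, so (R1) and (R2) apply. An inequality already known for the vertices themselves need not be strict in the limit.

Every statement below has a mirror image, obtained by reversing the order and exchanging $T$ with $T'$.

**Lemma 10.** Let $x\in N_i'$, and let $I\subseteq(x+A-1,\,x+A)$ be an interval such that $N'$ is null to the right of $\inf I$. Then almost every $p\in I$ is *blocked*, meaning that
$$p\in Z_i,\quad\text{or}\quad p+1-D\in Z_j,\quad\text{or}\quad p+A\in Z_i .$$

*Proof.* Suppose not. Translation is continuous in $L^1$. So for small $\eta>0$ there is $p\in I$ with $p>\inf I+2\eta$ such that
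$$p\in P_i\setminus N_i',\qquad q=p+1-D-2\eta\in P_j\setminus N'_j,\qquad w=p+A-\eta\in P_i.$$
Since $A\ge1$, $2D\ge1$ and $0<1-D\le B$, the points $x,p,q,w$ satisfy (3) strictly. Then (R1) contradicts $x\in N_i'$. ∎

If an interval $I$ with $|I|\le A$ is blocked almost everywhere, then the mass to the right of $\inf I$ is at least $|I|$. This is because $I$ and $I+A$ are disjoint.

### A.2 Almost everything lies in one class

**Lemma 11.** We have $T=T'$, and $N$ is null.

*Proof.* Suppose not. Then $N$ and $N'$ both have positive measure. Put
$$\xi=\operatorname{ess\,inf}N,\qquad\xi'=\operatorname{ess\,sup}N',\qquad g=\max\{\xi-\xi',0\}.$$
If $g>0$, then $T\ne T'$. In that case $P_1\cup P_2$ is null on $(\xi',\xi)$, since a typical point there would give a vertex of $T\cap T'$. So this interval has mass $2g$.

Choose $i$ so that $N_i'$ has positive measure in every left neighborhood of $\xi'$. In particular $\xi'\in N_i'$. Choose $i^*$ likewise for $N$ and the right neighborhoods of $\xi$.

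**Step 1: $A=1$.** Suppose $A>1$, and pick $x\in N_i'$ with $0<\xi'-x<\min\{A-1,1\}$. Apply Lemma 10 at $x$ and at $\xi'$. It shows that $(x+A-1,\,\xi'+A)$ is blocked almost everywhere.

This interval lies to the right of $\xi'$ and has length in $(1,A)$. Hence the mass to the right of $\xi'+g$ exceeds $1-g$. So does the mass to the left of $\xi-g$. The total exceeds $2$, contradicting (5).

Thus $A=1$, $\Omega=\mathbb R$ and $B=1-D\le\frac12$.

**Step 2: the vacancy on each side is a single interval.** Translate so that $\xi'=0$. By Lemma 10, $(g,1)$ is blocked almost everywhere. Together with the mirror statement and (5), this has three consequences:

- We have $g\le1$, and the mass to the right of $g$ is exactly $1-g$.
- All of that mass is used for blocking, and almost every $p\in(g,1)$ is blocked for exactly one reason.
- If $g=0$, there is no mass between $\xi$ and $\xi'$.

If $g=1$, then $Z_1=Z_2=(\xi',\xi)$ almost everywhere, and we go directly to Step 4. Assume $g<1$.

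We claim that $Z_j$ is empty to the right of $g$. Otherwise $S=\{p\in(g,1):p+B\in Z_j\}$ has positive measure. Let $e=\operatorname{ess\,inf}S$. Then $(g,e+B)\subseteq P_j$, and $p,p+1\in P_i$ for almost every $p\in S$. Choose

- two such points $p'<p$ in $S\cap[e,e+B)$, with $p$ typical;
- a point $x\in N_i'\cap(p-1,0)$;
- a typical $q\in P_j$ with $\max\{g,x+B,p-B\}<q<e+B$.

Put $w=p'+1$, so that $w-q>1-B\ge B$. The points $x,p,q,w$ satisfy (3) strictly, and (R1) contradicts $x\in N_i'$. This proves the claim.

If $P_i$ is null on $(g,1)$, then $Z_i\supseteq(0,1)$ almost everywhere. Otherwise let $p_0=\operatorname{ess\,sup}(P_i\cap(g,1))$. Take a typical center $p\in P_i$ just below $p_0$, and a typical odd leaf $q\in P_j$ just above $\max\{B,g,p_0-B\}$. Since $0\in N_i'$, no second outer leaf can exist. Hence
$$\big(\max\{1,g+B\},\ p_0+1\big)\subseteq Z_i.$$
Adding the interval $(p_0,1)$, the mass to the right of $g$ is at least $2-\max\{1,g+B\}$. This is at most $1-g$ only if $g=0$. In that case $Z_i\supseteq(p_0,p_0+1)$ almost everywhere.

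So, up to null sets, the vacancies are exactly the following:

- a *right* unit interval in $Z_i$, starting in $[\xi',\xi'+1]$;
- a *left* unit interval in $Z_{i^*}$, ending in $[\xi-1,\xi]$;
- the interval $(\xi',\xi)$ in both communities, if $g>0$.

When $g>0$, the unit intervals are $(\xi',\xi'+1)$ and $(\xi-1,\xi)$.

**Step 3: the two unit intervals belong to different communities.** If $0<g<1$, the left interval covers a left neighborhood of $\xi'$. There $N_i'\subseteq P_i$ has positive measure, so $i^*\ne i$.

Let $g=0$, and suppose that $P_j$ contains a neighborhood of $\xi'-B$. Choose $x<u$ in $N_i'$ just below $\xi'$. Choose a typical $y\in P_j$ just above $x+B$, and $z\in P_j$ just below $u-B$. Then $y-z<2B\le1$, and $x,u,y,z$ give an induced four-cycle with diagonal $xy$. This contradicts $x\in N_i'$.

Hence $i^*=j$, and $\xi'-B$ lies in the closure of the left interval.

**Step 4: an edge crosses one of the two intervals.** After translating and renaming, $Z_1=(0,1)$ and $Z_2=(s,s+1)$ almost everywhere, with $0\le s\le3$. One of the following holds:

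- **(I)** $g>0$, $\xi'=s<1=\xi$ and $T\ne T'$.
- **(II)** $g=0$, $1\le\xi\le\xi'\le\min\{s,1+B\}$, and $N_1$ accumulates at $\xi$ from the right.

Suppose $P_1$ misses $(0,1)$ and $P_2$ misses $(s,s+1)$. Then these intervals are limits of actual gaps. By (G2), the two ends of one of these gaps are adjacent.

Steps 1–3 are symmetric under reflection combined with exchanging the communities. So we may assume that either $P_1$ meets $(0,1)$, or the gap of $V_1$ converging to $(0,1)$ has adjacent ends. In both cases there are adjacent vertices $p^*,w^*\in V_1$ with
$$p^*\to x_0\in[0,1),\qquad w^*\to x_0+1.$$
In the first case, take $x_0\in P_1\cap(0,1)$ and let $w^*$ be the rightmost neighbor of $p^*$ in $V_1$.

There is no mass to the left of $0$, and $N$ is null there. The mirror image of Lemma 10, applied to $(x_0-1,0)$, therefore gives $p^*\in T$.

If $x_0\le s$, choose a typical $q\in P_2$ in $(x_0-B,\,\min\{x_0,1-B\})$, and then $v\in P_1$ in $(x_0-1,\,\min\{0,q-B\})$. Use center $p^*$, odd leaf $q$ and outer leaf $v$. Then (R1) shows:

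> $(\ast)$ If $x_0\le s$, every neighbor of $p^*$ in $V_1$ with limit at least $1$ lies in $T$.

*Case (I).* For any $x>s$, the interval $(\max\{x,1,s+1-B\},\,x+1)$ is nonempty and contains no point that is blocked for community $1$. By Lemma 10, $N_1'$ has no point above $s$. Thus $w^*\in T'$.

If $x_0>s$, then $p^*\in T\cap T'$. If $x_0\le s$, then $w^*\in T\cap T'$ by $(\ast)$. Both conclusions contradict $T\ne T'$.

*Case (II).* By $(\ast)$, we have $w^*\in T$, and $N_1$ misses $[1,x_0+1)$. So $x_0+1\le\xi\le\frac32$.

Take $x\in N_1$ just above $\xi$, and a typical $q\in P_2$ just above $x_0+1-B$. There is a claw with center $w^*$, odd leaf $q$ and outer leaves $p^*,x$. Then (R1) contradicts $x\in N_1$. ∎

### A.3 The remaining vertices

One of the two vertices chosen at the start of A.1 is outside $T$, so $N\ne\emptyset$. By Lemma 11, almost every point of each $P_i$ is typical. We now produce a stranded vertex.

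**Step 1: a point of $N$ determines the shape of the vacancies.** Take a point of $N_i$ and translate it to $0$. Lemma 10 and its mirror image give mass at least $1$ on each side. By (5), each side has mass exactly $1$, all of it used for blocking. In particular, $(-B,B)\subseteq P_j$.

Let $e_1,e_2\in[0,1]$ be the largest numbers such that $P_i$ is null on $(A-e_1,A)$ and on $(-A,-A+e_2)$. Suppose $e_1+e_2<1$. Take an odd leaf in $J(e_2,e_1)$, which is nonempty by (4). Take typical outer leaves just below $A-e_1$ and just above $-A+e_2$. These form a claw with center $0$, contradicting (R2). So $|Z_i|\ge e_1+e_2\ge1$.

Next, fix a small $\eta>0$. For $y\in(B,B+1-\eta)$, put $y'=y-2B-1+\eta$. Then $y'<-B$ and $A<y-y'<2A$. The interval $(y-A,y'+A)\cap(-B,B)$ is nonempty.

If $y,y'$ were both typical points of $P_j$, a center in this interval would give a claw with odd leaf $0$, again contradicting (R2). Hence one of $y,y'$ lies in $Z_j$ for almost every $y$. Letting $\eta\to0$ gives $|Z_j|\ge1$.

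By (5), $e_1+e_2=1$, and $Z_i$ consists of the two intervals above. Almost every $p\in(A-1,A-e_1)$ must then be blocked through $Z_j$, and likewise on the left. So, almost everywhere,
$$Z_i=(-A,-A+e_2)\cup(A-e_1,A),\qquad Z_j=(-B-e_1,-B)\cup(B,B+e_2).\tag{6}$$

**Step 2: $N$ has at most two points.** Every $x\in N$ has mass $1$ on each side and satisfies its own translate of (6). So the vacancies to the right of $x$ agree with those to the right of $0$.

Comparing endpoints gives $N_i=\{0\}$. It also shows that any $x\in N_j$ satisfies $x=e_2-D$ if $e_2>0$, and $x=D-e_1$ if $e_1>0$.

Call the configuration *degenerate* if $A=1$ and $e_1e_2=0$. If it is not degenerate, then $N_j\subseteq(-B,B)$. Indeed, for $A>1$ we have $|x|\le D<B$. For $A=1$ and $e_1,e_2<1$, we have $-B<D-e_1=x=e_2-D<B$.

**Step 3: the vacancies hide no useful vertex of $T$.** Let $v\in V_i\setminus T$ converge to $0$, and let $0\le t<e_2$. We claim the following, together with the mirror statements for $e_1$.

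- **(a)** No $y\in V_j\cap T$ with $y-v>B$ converges to $B+t$.
- **(b)** No neighbor $p\in V_i\cap T$ of $v$ converges to $-A+t$.

Since $t+e_1<1$, we can choose $z\in J(t,e_1)\subseteq P_j$.

For (a), take a typical $y'\in P_j$ in the nonempty interval $(z-A,\ \min\{-B-e_1,\,B+t-A\})$. There is a claw with center $z$, outer leaves $y',y$ and odd leaf $v$.

For (b), take a typical point of $P_i$ just below $A-e_1$. It and $p$ are the outer leaves of a claw with center $v$ and odd leaf $z$.

In both cases (R2) gives $v\in T$, a contradiction.

**Step 4: we can choose $v$ so that each of $p_\pm,q_\pm$ lies in $T$ or equals $v$.** By (6), the limits of $E_1,E_2,E_3,E_4$ are at most $e_1,e_2,e_2,e_1$ respectively.

In the nondegenerate case, $p_\pm$ have nonzero limits, and $q_\pm$ have limits outside $(-B,B)$. By Step 2, all four lie in $T$ for any choice of $v$.

In the degenerate case, reflect so that $e_2=1$ and $e_1=0$. Then $Z_i=(-1,0)$ and $Z_j=(B,B+1)$ almost everywhere, and $N_j\subseteq\{B\}$. Let $v$ be the leftmost vertex of $V_i\setminus T$ in $[-2,2]$. Then $p_-\in T\cup\{v\}$ and $p_+,q_-\in T$.

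Suppose $q_+\notin T$, and let $u$ be the rightmost vertex of $V_j\setminus T$ in $[-2,2]$. Then $u-v>B$ and $u\to B$. The successor $y$ of $u$ in $V_j$ lies in $T$, so $y\to B+1$ by (a).

If $y$ were adjacent to $u$, take a typical odd leaf in $P_i$ near $B+1$, and a second outer leaf in $P_j$ just below $B+2$. With center $y$, (R1) would give $u\in T$. So the gap of $V_j$ following $u$ is longer than $A$.

Reflecting about $B/2$ and exchanging the communities interchanges the roles of $u$ and $v$. Hence the gap of $V_i$ preceding $v$ is also longer than $A$. This contradicts (G2), so $q_+\in T$.

**Step 5: $v$ is stranded.** By Steps 3 and 4,
$$(E_1,E_2,E_3,E_4)\to(e_1,e_2,e_2,e_1).$$
If $p_-=v$, the convergence of $E_2$ holds directly, since $E_2=A\to1$.

The four sums in the definition of a stranded vertex therefore tend to $1$, which is $\Lambda$ in the present units. Any of the claws in that definition would put $v$ in $T$, by Step 4 and (R1) or (R2). So $v$ is stranded, contradicting (G3). This proves Lemma 9. ∎

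## Appendix B. Known Vertex Locations: Proof of Theorem 5

We use the reduction of Galhotra et al. (2023). Let $H$ be the annulus graph that joins all pairs at distance in $(B,A]$. For such a pair, adjacency in $G$ reveals whether the communities agree. It is therefore enough to show that $H$ is connected.

The expected number of isolated vertices of $H$ is $n(1-2D/n)^{n-1}=o(1)$. Here $\Lambda=2D$, so (G1) fails with probability $O(ne^{-2D})=o(1)$, by the proof of Lemma 8.

Suppose that a sequence of configurations satisfies (G1) and that $H$ is disconnected but has no isolated vertex. Take the limit as in A.1, using the components of $H$ as classes.

The construction of $T$ and $T'$ still applies. Indeed, in Lemma 7 every vertex of $I'$ is $H$-adjacent to every vertex of $I'+m$, which also merges the two parity classes. In the limit, $D=\frac12<B$. By (5), the set $Z=Z_1\cap Z_2$ has measure at most $1$.

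If $x\in N'$ and $N'$ is null to the right of $x+B$, then $(x+B,x+A)\subseteq Z$ almost everywhere. The mirror statement holds for $N$.

Suppose that $T\ne T'$ or that $N$ has positive measure, and define $\xi,\xi'$ as in Lemma 11. Take $x\in N'$ just below $\xi'$ and $y\in N$ just above $\xi$. Then $Z$ contains almost all of $(x+B,\xi'+A)$ and of $(\xi-A,y-B)$. Each is longer than $\frac12$, so they overlap.

Letting $x\to\xi'$ and $y\to\xi$ gives $\xi-\xi'\ge2B>1$. But $(\xi',\xi)\subseteq Z$ almost everywhere, which is impossible.

So $T=T'$, and $N$ is null and nonempty. Each $x\in N$ then satisfies $Z=(x-A,x-B)\cup(x+B,x+A)$ almost everywhere. Hence $N$ is a single point $x$.

A vertex $v\notin T$ converging to $x$ has an $H$-neighbor. Along a subsequence, this neighbor converges to a point other than $x$, so it lies in $T$. Then $v\in T$, a contradiction. ∎
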